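# Deletion-Proof Unlearning in Offline Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In unlearning for offline multi-armed bandits (MAB), deletion requests come from the arms, and existing guarantees assume that the requests ignore the rewards. An arm that wants to be selected would instead delete its low rewards. We call a learning–unlearning pair *deletion-proof* if no arm can raise its chance of selection by making a request. We determine the price of this property under the distribution model with $m$ arms, $N$ samples and concentrability coefficient $C^*$.

With exact unlearning, the minimax sub-optimality converges to
$$\max_{1\le j\le m}\frac{(j-1)(C^*-j)}{j(C^*-1)},$$
even when a request contains a single point. The limit is zero precisely when $C^*\le2$, and reward-weighted imitation attains it when $\sqrt{C^*}\in\{2,\dots,m\}$. Approximate unlearning removes this barrier. For $C^*\ge3$, we give an algorithm and a lower bound that match up to universal constants. For pure unlearning with small $\varepsilon$ and requests of size $k$, the price is of order $kC^*\ln\min\{m,C^*\}/(\varepsilon N)$.

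## 1 Introduction

Machine unlearning updates a trained model so that it resembles one trained without some specified records (Ginart et al., 2019; Sekhari et al., 2021). Ye et al. (2026) recently brought this notion to offline stochastic MAB. There, a learner selects an arm from logged data, and an arm may then ask for some of its own samples to be removed. One of their two base algorithms is *rollback*, which recomputes the lower confidence bound (LCB) rule on the retained data. Rollback unlearns exactly and, for moderate request sizes, keeps the statistical rate of LCB.

Their analysis assumes that the request is independent of the rewards. However, arms such as sellers or advertisers have a stake in the outcome. Under rollback, a Bernoulli arm that deletes its zeros has empirical mean one, so with enough data it beats every rival whose mean is below one. The independence assumption is much more credible when a selective request brings no gain.

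We therefore ask two questions. (1) How well can an offline learner decide if it must unlearn exactly and no arm may profit from a deletion? (2) How much does approximate unlearning help?

**Table 1.** Sub-optimality under the distribution model, for $1\le k\le N/(4C^*)$. Here $M=\min\{m,C^*\}$, and $V$ and $\Lambda$ are defined in (1) and (2).

| Deletion-proof | Unlearning | Results |
|---|---|---|
| No (Ye et al., 2026) | Exact | Upper bound: $O\big(\sqrt{C^*\ln(Nm)/N}\big)$ |
| Yes | Exact, $C^*>1$ | Upper bound: $V+8\sqrt{C^*(m+k)/N}$. Lower bound: $V-e^{-N/(C^*)^2}$ |
| Yes | $(\varepsilon,\delta)$, $C^*\ge3$, $\delta\le\frac14$ | $\Theta\big(\min\{1,\sqrt{C^*\ln M/N}+kC^*\Lambda/N\}\big)$ |

**Our contributions.**

*Problem formulation.* We add an incentive constraint to $(\varepsilon,\delta)$-unlearning. It must hold on every dataset and for every request, including requests chosen after seeing all rewards.

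*Exact unlearning.* We find the limiting minimax value for every $C^*$ and $m$, including its constant. For example, it is $3/8$ when $C^*=m=5$. This loss occurs even if nobody makes a request. The optimal rule uses only the total reward of each arm.

*Approximate unlearning.* We propose *one-way rollback*, which updates an arm's score only when the deletion lowers it, and hides this asymmetry with noise. It is minimax optimal up to constants. Its error has a term of the same form as the Gaussian-mechanism term of Ye et al. (2026). Ordinary rollback avoids such a term, but no deletion-proof pair can.

### 1.1 Related Work

**Machine unlearning.** Regehr et al. (2026) give near-optimal rates for smooth strongly convex losses, and Nguyen-Tang and Arora (2026) study exact unlearning in reinforcement learning. Gupta et al. (2021) maintain deletion guarantees under adaptive requests. Cianfarani and Cohen (2026) study how much different kinds of requesters can degrade a model. These works do not impose an incentive constraint on the learner.

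**Learning for offline stochastic multi-armed bandits.** Rashidinejad et al. (2021) analyze LCB under the coverage condition used here, and show that imitation has exponentially small error when $C^*<2$. Reward-weighted imitation is a standard method (Peters and Schaal, 2007; Russo, 2026), and we show that it solves a minimax problem. Braverman et al. (2019) study online bandits whose strategic arms withhold payments.

**Selective disclosure.** Skepticism defeats withholding when the amount of evidence is known (Milgrom, 1981), but can fail when it is unknown (Dye, 1985; Shin, 2003). Closest to our lower bounds is Gao (2022), where a sender trims a large dataset to imitate a smaller one from a better state. We use this imitation idea. That work concerns Bayesian equilibria with one sender, whereas we seek prior-free guarantees with competing arms. For exact unlearning, our constraint is analogous to the truthfulness condition of Krishnaswamy et al. (2021) for withheld features. Guo et al. (2025) study minimax aggregation of ratings under participation bias.

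**Differential privacy.** Our second algorithm builds on report-noisy-max (Dwork and Roth, 2014) and truncated geometric noise (Ghosh et al., 2009; Desfontaines et al., 2022). The matching lower bound is a one-sided form of the packing argument (Hardt and Talwar, 2010).

## 2 Preliminaries

### 2.1 Learning for Offline Stochastic MAB

**Offline dataset.** There are $m\ge2$ arms. Arm $a$ has rewards in $[0,1]$ with mean $\mu(a)$. A dataset $D$ is a finite sequence of arm–reward pairs. Under the distribution model these pairs are i.i.d., with arms drawn from an unknown behavior policy $d$.

**Data coverage condition.** An instance is *admissible* if some best arm $a^*$ satisfies $d(a^*)\ge1/C^*$, where $C^*>1$. From now on we write $C=C^*$ and $B=C-1$.

### 2.2 Deletion-Proof Unlearning for Offline Stochastic MAB

A learner $\pi$ outputs an arm and stores a statistic $T(D)$. Given a request $U\subseteq D$, the unlearner outputs $\hat a'=\pi'(U,\pi(D),T(D))$. Let $P(\cdot\mid D,U)$ be the law of $\hat a'$, and let $Q(\cdot\mid D)=P(\cdot\mid D,\emptyset)$. Unless stated otherwise, requests are single-source, meaning that all their points belong to one arm, and have size at most $k$, where $k\ge1$.

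**Definition 2.1** ($(\varepsilon,\delta)$-UL; Sekhari et al., 2021). The pair is $(\varepsilon,\delta)$-UL if, for every dataset $D$, request $U$ and set of arms $A$,
$$P(A\mid D,U)\le e^\varepsilon Q(A\mid D\setminus U)+\delta,\qquad Q(A\mid D\setminus U)\le e^\varepsilon P(A\mid D,U)+\delta .$$
Unlearning is *exact* if $\varepsilon=\delta=0$.

Here $T(D\setminus U)$ depends on $D\setminus U$ alone. Ye et al. (2026) also let it hold information about the actual request, including $\pi(D)$. We exclude this, since returning $\pi(D)$ on both sides would then count as exact unlearning. Rollback satisfies both versions.

**Definition 2.2** (Deletion-proofness). The pair is *deletion-proof* if $P(a\mid D,U)\le Q(a\mid D)$ for every dataset $D$, arm $a$ and request $U$ from $a$.

**Performance metric.** The *risk* of a pair is the supremum of $\mathbb E[\mu(a^*)-\mu(\hat a')]$ over admissible instances, sample sizes $n\in[N,2N]$, and reward-independent requests, including the empty one. A request is reward-independent if its positions depend only on the arm sequence and on independent randomness. Let
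$$\mathrm{SubOpt}_{\rm IC}(N,C,k,\varepsilon,\delta)$$
be the infimum of the risk over pairs that are $(\varepsilon,\delta)$-UL and deletion-proof.

We use a range of sample sizes because Definition 2.1 compares against the learner on a smaller dataset. A learner judged at only one size could behave arbitrarily on all smaller ones. Our upper bounds hold for every $n\ge N$. Our lower bounds allow unlimited storage and use the risk of the empty request only.

## 3 Our Results

Section 3.1 presents two algorithms and their upper bounds, Section 3.2 gives matching lower bounds, and Section 3.3 contains extensions. For both algorithms, the learner is the same procedure run with $U=\emptyset$.

**Notations.** Let $n_D(a)$, $S_D(a)$ and $\hat\mu_D(a)$ be the sample count, total reward and empirical mean of arm $a$ in $D$. Write $D'=D\setminus U$, $M=\min\{m,C\}$ and $z_+=\max\{z,0\}$. For integers $j\ge1$, define
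$$v_j=\frac{(j-1)(C-j)}{j(C-1)},\qquad V=\max_{1\le j\le m}v_j,\qquad \rho=1-V. \tag{1}$$
For approximate unlearning, let $\psi(q)=e^{-\varepsilon}(q-\delta)_+$, and let $\psi^t$ be its $t$-th iterate. With $c=\delta/(e^\varepsilon-1)$, define
$$\Lambda=\begin{cases}(1-1/M)/\delta,&\varepsilon=0,\\[2pt] \dfrac1\varepsilon\ln\dfrac{1+c}{1/M+c},&0<\varepsilon\le\ln M,\\[6pt] Me^{-\varepsilon},&\varepsilon>\ln M.\end{cases} \tag{2}$$

### 3.1 Unlearning Algorithms and Upper Bounds

A deletion can raise an empirical mean, but it cannot raise a total reward. Algorithm 1 therefore selects an arm through an increasing *link* $F$ applied to the totals. The difficulty is to choose the link optimally. For $C>2$ we use the following links.

* **Power link.** If $2<C\le4$, let $j=2$. If $C\ge m^2$, let $j=m$. In both cases set $F(y)=y^p$ with $p=j(j-1)/(C-j)$.
* **Intermediate link.** If $4<C<m^2$, define for $w\ge0$
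$$h(w)=\frac{Bw^2}{Bw^2+(1-w)^2},\qquad H(w)=\max\{w,h(w)\},\qquad G(w)=\min\Big\{w,\;w^2+\frac{(1-w)^2}{B}\Big\},$$
and set $F=\rho\,H\circ G^{-1}$.

Each link is an increasing bijection of $[0,\infty)$. This fact and the theorems of this subsection are proved in Appendix A.1.

> **Algorithm 1: Total-reward rollback**
>
> **Input:** stored totals $S_D$, request $U$.
> 1. Subtract the rewards in $U$ to obtain $s=S_{D'}$.
> 2. If $C\le2$, let $x$ be the point mass on $\arg\max_a s_a$, breaking ties by index.
> 3. Otherwise set $x_a=F(\lambda s_a)$, where $\lambda>0$ makes $\sum_a x_a=1$. If $s=0$, let $x$ be uniform.
>
> **Output:** $\hat a'\sim x$.

With approximate unlearning we can return to empirical means. Suppose $C\ge2$, $\delta<1$ and $\varepsilon+\delta>0$. Let $Z$ be the symmetric integer-valued random variable whose tails $q_t=\Pr[Z\ge t]$ satisfy
$$q_1=\frac{1-\delta}{1+e^\varepsilon},\qquad q_{t+1}=\psi(q_t)\quad(t\ge1).$$
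Define the set of eligible arms by $\mathcal E(D)=\{a:n_D(a)\ge\max\{N,|D|\}/(2C)\}$.

> **Algorithm 2: One-way rollback**
>
> **Input:** stored counts $n_D$ and totals $S_D$, request $U$.
> 1. Compute $n_{D'}$ and $S_{D'}$. If $\mathcal E(D')=\emptyset$, return arm 1.
> 2. For $a\in\mathcal E(D')$, set $y(a)=\min\{\hat\mu_D(a),\hat\mu_{D'}(a)\}$.
> 3. Set $\Delta=2kC/N$ and draw independent copies $Z_a$ of $Z$.
>
> **Output:** $\hat a'=\arg\max_{a\in\mathcal E(D')}\{y(a)+\Delta Z_a\}$, breaking ties by index.

**Theorem 3.1.** *Algorithm 1 is $(0,0)$-UL and Algorithm 2 is $(\varepsilon,\delta)$-UL. Both are deletion-proof.*

**Theorem 3.2** (Exact). *For every $C>1$, admissible instance and $n\ge N$, Algorithm 1 satisfies*
$$\mathbb E[\mu(a^*)-\mu(\hat a')]\le V\mu(a^*)+8\sqrt{\frac{C(m+k)}N}.$$
*This holds even for reward-dependent, multi-source requests of total size at most $k$.*

**Theorem 3.3** (Approximate). *If $C\ge2$ and $k\le N/(4C)$, the risk of Algorithm 2 is at most*
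$$2\sqrt{\frac{C\ln(4M+2)}N}+\frac{10kC\Lambda}N+e^{-N/(32C)}.$$

*Remark 3.4.* Both algorithms store at most one count and one total per arm, as ordinary rollback does. The bound in Theorem 3.3 stops growing with $m$ once $m\ge C$, even when $\delta=0$.

### 3.2 Lower Bounds

Together, the two definitions limit how fast the learner can lose confidence in an arm as that arm's samples are added. We compare an instance with those obtained by thinning the zeros of one arm. The proofs are in Appendix A.2.

**Theorem 3.5** (Exact). *For every $C>1$ and $N,k\ge1$,*
$$\mathrm{SubOpt}_{\rm IC}(N,C,k,0,0)\ge V-e^{-N/C^2}.$$

*Remark 3.6.* By Theorems 3.2 and 3.5, the minimax value tends to $V$ whenever $m$ and $C$ are fixed and $k=o(N)$. Thus exact unlearning, deletion-proofness and vanishing sub-optimality are compatible if and only if $C\le2$.

**Theorem 3.7** (Approximate). *Let $C\ge3$, $1\le k\le N/(4C)$, $\delta\le1/4$ and $\varepsilon+\delta>0$. Then, with a universal constant,*
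$$\mathrm{SubOpt}_{\rm IC}(N,C,k,\varepsilon,\delta)=\Omega\left(\min\left\{1,\sqrt{\frac{C\ln M}N}+\frac{kC\Lambda}N\right\}\right).$$

*Remark 3.8.* This matches Theorem 3.3 in every parameter. For fixed $m$ and $C\ge3$, with $k=o(N)$, the minimax value vanishes if and only if $(\varepsilon+\delta)N/k\to\infty$. So a vanishing amount of slack in the unlearning guarantee removes a constant loss.

### 3.3 Extensions

The proofs for this subsection are in Appendix A.3.

**3.3.1 Unknown coverage.** The link $F(y)=y$ gives *reward-weighted imitation*: draw a retained point with probability proportional to its reward, and play its arm. This rule does not use $C$.

**Theorem 3.9.** *Reward-weighted imitation is $(0,0)$-UL and deletion-proof. For every $C\ge2$, it satisfies Theorem 3.2 with $V$ replaced by $\frac{\sqrt C-1}{\sqrt C+1}$. This number equals $V$ whenever $\sqrt C\in\{2,\dots,m\}$.*

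**3.3.2 Multi-source requests.** Algorithm 1 also resists coalitions. Moreover, giving up deletion-proofness does not help an exact unlearner if the arms then remove all their zeros.

**Theorem 3.10.** *(a) Under Algorithm 1, no set of arms can raise its total selection probability by deleting any number of its own points.*

*(b) Suppose that all zero-reward points are deleted and exactly unlearned. At every fixed sample size, every learner then has sub-optimality at least $V$ on some admissible instance. Algorithm 1 is unaffected by these deletions.*

## 4 Conclusion and Future Work

We determined what it costs to prevent arms from profiting from deletion. Under exact unlearning the cost is an explicit constant, positive as soon as $C^*>2$. Under approximate unlearning it is of order $kC^*\Lambda/N$, capped at one.

Our matching bounds for approximate unlearning require $C^*\ge3$, $\delta\le1/4$, and single-source requests of size at most $N/(4C^*)$. The transition near $C^*=2$, approximate unlearning against coalitions, and contextual bandits remain open.

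## A Missing Proofs in Section 3

### A.1 Algorithms and Upper Bounds

We first record the properties of the intermediate link. Let
$$g(w)=h(w)-w=(Cw-1)\,\frac{w(1-w)}{Bw^2+(1-w)^2}. \tag{3}$$
The denominator equals $Cw^2-2w+1$, and
$$h'(w)=\frac{2Bw(1-w)}{(Bw^2+(1-w)^2)^2}. \tag{4}$$
By (3), $H(w)=G(w)=w$ outside $[1/C,1]$. On that interval, $H=h$ and $G(w)=w^2+(1-w)^2/B$, and both are strictly increasing. Hence $H$, $G$ and $F$ are increasing bijections of $[0,\infty)$, and $H(w)G(w)=w^2$. In particular, $\lambda$ in Algorithm 1 exists and is unique when $s\ne0$.

**Proof of Theorem 3.1.**

*Algorithm 1.* Its output law depends only on $D'$, so unlearning is exact. Suppose that a set $A$ of arms deletes points. Totals in $A$ weakly decrease, and the other totals are unchanged. So $\lambda$ weakly increases, as does $x_b$ for every $b\notin A$. If the totals change from a nonzero vector to zero, then $A$ had probability one beforehand. Under the argmax rule, a winner outside $A$ remains the winner. In every case, the probability of $A$ does not increase.

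*Algorithm 2 is deletion-proof.* Let $U$ come from $a_0$. Restoring $U$ raises the count of $a_0$ by $|U|$, and raises the eligibility threshold by between $0$ and $|U|/(2C)$. Therefore
$$\mathcal E(D)\setminus\{a_0\}\subseteq\mathcal E(D'),\qquad a_0\in\mathcal E(D')\ \Rightarrow\ a_0\in\mathcal E(D).$$
Use the same noise with and without the request, and suppose that $a_0$ wins with it.

If $\mathcal E(D')=\emptyset$, then $a_0=1$ and $\mathcal E(D)\subseteq\{1\}$, so $a_0$ also wins without the request. Otherwise, $a_0$ is eligible without the request and has a weakly higher score. It faces a subset of the same rivals, whose scores are unchanged, so it wins again.

*Algorithm 2 is $(\varepsilon,\delta)$-UL.* We claim that for every integer $t$,
$$q_t\le e^\varepsilon q_{t+1}+\delta,\qquad 1-q_{t+1}\le e^\varepsilon(1-q_t)+\delta. \tag{5}$$
The first inequality holds for $t\ge1$ by definition. For $t=0$ it holds because $q_0=1-q_1=e^\varepsilon q_1+\delta$. For $t<0$, symmetry gives
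$$q_t-q_{t+1}=q_{-t}-q_{1-t}\le(e^\varepsilon-1)q_{1-t}+\delta\le(e^\varepsilon-1)q_{t+1}+\delta .$$
The second inequality in (5) is the first one at $-t$.

The runs on $(D,U)$ and $(D',\emptyset)$ have the same eligible set, and can differ only in the score of $a_0$. Their laws coincide unless $a_0$ and some other arm are eligible. In that case, the score of $a_0$ in the first run is lower by
$$\big(\hat\mu_{D'}(a_0)-\hat\mu_D(a_0)\big)_+\le\frac{|U|}{n_D(a_0)}\le\Delta .$$
Condition on the noise of all other arms. Each run returns either $a_0$ or the same best rival. The second run returns $a_0$ exactly when $Z_{a_0}\ge t$, for some integer $t$, and the first has threshold $t$ or $t+1$. Applying (5) and averaging proves the claim. ∎

The next lemma is where the integrality of $j$ in (1) enters.

**Lemma A.1.** *Let $C\ge4$ and $\Gamma=\max_{j\ge1}j\,g(1/j)$. If $w_a\ge0$ and $\sum_aw_a\le1$, then $\sum_a g(w_a)_+\le\Gamma$.*

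*Proof.* By (3), we may discard the coordinates below $1/C$. Let $\ell\le C$ coordinates remain, so that $g\ge0$ on each of them. We use the formula
$$j\,g(1/j)=\frac{(C-j)(j-1)}{B+(j-1)^2} \tag{6}$$
and two facts.

First, $g$ increases on $[1/C,1/\sqrt C]$. Indeed, $g(w)/w=B/(Cw-2+1/w)-1$ is nonnegative and increasing there.

Second, let $t\in(0,1)$ satisfy $(1-t)^2\le Bt^2$. Then the tangent to $g$ at $t$ lies above $g$ on $[1/C,1]$, and its intercept is nonnegative if $t\ge1/\sqrt C$. To see this, let $\alpha w+\beta$ be the tangent to $h$ at $t$, where $\alpha>0$ by (4). Tangency gives a factorization
$$(\alpha w+\beta)(Cw^2-2w+1)-Bw^2=\alpha C(w-t)^2(w-u).$$
Comparing the constant and linear coefficients yields
$$\beta=-\alpha Ct^2u,\qquad u=\frac{1-Ct^2}{2Ct(1-t)}.$$
The condition $(1-t)^2\le Bt^2$ is equivalent to $u\le1/C$, and $t\ge1/\sqrt C$ gives $\beta\ge0$. Subtracting $w$ from $h$ and from its tangent proves the fact.

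Put $j=\lfloor\sqrt C\rfloor\ge2$ and $J=\lceil\sqrt B\rceil$, so that $j\le J\le j+1$. The second fact applies at both $1/j$ and $1/J$.

*Case 1: $\ell>J$.* By (3) and the AM–GM inequality, $g(w)\le(Cw-1)/(2\sqrt B)$ on $[1/C,1]$. The sum is therefore at most $(C-J-1)/(2\sqrt B)$. Since $0\le C-J\le B$, (6) gives
$$J\,g(1/J)=\frac{C-J}{2\sqrt B}\left(1-\frac{(\sqrt B-J+1)^2}{B+(J-1)^2}\right)\ge\frac{C-J}{2\sqrt B}\Big(1-\frac1B\Big)\ge\frac{C-J-1}{2\sqrt B}.$$

*Case 2: $j<\ell\le J$.* Here $\ell=J>\sqrt C$, so $g'(1/\ell)\ge0$ by the first fact. The tangent at $1/\ell$ gives
$$\sum_a g(w_a)\le\ell\,g(1/\ell)+g'(1/\ell)\Big(\sum_aw_a-1\Big)\le\Gamma .$$

*Case 3: $\ell\le j$ and $g'(1/j)\ge0$.* The tangent at $1/j$ has intercept $\beta\ge0$. So the sum is at most $g'(1/j)+j\beta=j\,g(1/j)$.

*Case 4: $\ell\le j$ and $g'(1/j)<0$.* We first show that $j=2$. By (4),
$$h'(1/j)=\frac{2B(j-1)j^2}{(B+(j-1)^2)^2}.$$
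This decreases in $B$ for $B\ge(j-1)^2$, and we have $(j-1)^2\le B<j^2+2j$. For $j\ge3$ it would follow that
$$h'(1/j)\ge\frac{4j^2(j^2+2j)}{(2j^2+1)^2}>1,$$
contrary to $g'(1/j)<0$.

Thus $j=2$, $C<9$, and $\sigma:=-g'(1/2)=(C^2-8C+8)/C^2>0$. By the first fact, the maximum of $g$ on $[1/C,1]$ is attained in $[1/3,1]$. There the tangent at $1/2$ gives $g\le g(1/2)+\sigma/6$. The sum is thus at most $2g(1/2)+\sigma/3$. This is at most $3g(1/3)$, since (6) gives
$$3g(1/3)-2g(1/2)=\frac{C^2-7C+6}{C(C+3)}\ge\frac{C^2-8C+8}{3C^2}=\frac\sigma3 .\qquad∎$$

**Lemma A.2.** *Let $C\ge2$, and let $x$ be computed from $s\in[0,\infty)^m$ by Algorithm 1. For every arm $i$,*
$$\sum_{a\ne i}\sqrt{x_as_a}\ \ge\ \sqrt{Bs_i(\rho-x_i)_+}. \tag{7}$$

*Proof.* We may assume $s_i>0$ and $x_i<\rho$. We must show that
$$\Phi:=x_i+\frac{\big(\sum_{a\ne i}\sqrt{x_as_a}\big)^2}{Bs_i}\ge\rho .$$
If $C=2$, then $B=\rho=1$ and the winner $a\neq i$ has $s_a\ge s_i$, which suffices. For $C>2$, rescale $s$ so that $\lambda=1$.

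*Power link.* Here $\sqrt{x_as_a}=x_a^r$ with $r=(1+1/p)/2$, and
$$\sum_{a\ne i}x_a^r\ge(j-1)\Big(\frac{1-x_i}{j-1}\Big)^r .$$
For $C\le4$ this is subadditivity, since $j=2$ and $r\le1$. For $C\ge m^2$ it is Jensen's inequality, since $j=m$ and $r\ge1$. Define $z$ by $e^{pz}=(j-1)x_i/(1-x_i)$. Substitution gives
$$1-\Phi\le\frac{j-1}{j-1+e^{pz}}\Big(1-\frac{j-1}Be^{-z}\Big).$$
Using $e^{-z}\ge1-z$, the value of $p$, and $e^{pz}\ge1+pz$, we obtain
$$1-\frac{j-1}Be^{-z}\le\frac{C-j}{jB}(j+pz)\le\frac{C-j}{jB}\big(j-1+e^{pz}\big).$$
Hence $1-\Phi\le v_j\le V$.

*Intermediate link.* Since $v_j=(C+1-j-C/j)/B$ and $C<m^2$, the maximum of $v_j$ over all $j\ge1$ is attained at some $j\le m$. Also, $1+j\,g(1/j)=1/(1-v_j)$. Therefore $1+\Gamma=1/\rho$.

Let $w_a=G^{-1}(s_a)$. Then $x_a=\rho H(w_a)$ and $\sqrt{x_as_a}=\sqrt\rho\,w_a$. If $\sum_aw_a<1$, Lemma A.1 would give
$$\frac1\rho=\sum_aH(w_a)=\sum_aw_a+\sum_ag(w_a)_+<1+\Gamma,$$
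a contradiction. So $\sum_{a\ne i}w_a\ge1-w_i$. This is positive because $w_i\le H(w_i)=x_i/\rho<1$. It follows that
$$\Phi\ge\rho H(w_i)+\frac{\rho(1-w_i)^2}{B\,G(w_i)}=\rho\,\frac{H(w_i)}{h(w_i)}\ge\rho .\qquad∎$$

**Proof of Theorem 3.2.** First let $C\ge2$. Put
$$s_a=d(a)\mu(a),\qquad \tilde s=S_D/n,\qquad \hat s=S_{D'}/n,\qquad \eta=\big\|\sqrt{\hat s}-\sqrt s\big\|_2,$$
with square roots taken coordinatewise. The variable $\tilde s_a$ has mean $s_a$ and variance at most $s_a/n$, so $\mathbb E(\sqrt{\tilde s_a}-\sqrt{s_a})^2\le1/n$. For any request of size at most $k$,
$$\big\|\sqrt{\tilde s}-\sqrt{\hat s}\big\|_2^2\le\|\tilde s-\hat s\|_1\le k/n .$$
Hence $\mathbb E\eta\le\sqrt{2(m+k)/N}$.

The algorithm is scale invariant, so Lemma A.2 applies to $x$ and $\hat s$. Let $u=(\rho-x_{a^*})_+$ and $Y=\sum_{a\ne a^*}x_a\mu(a)$. Coverage gives $\sum_{a\ne a^*}d(a)\le B/C$ and $s_{a^*}\ge\mu(a^*)/C$. Applying Cauchy–Schwarz twice, then (7), then $B\ge1$, we get
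$$\sqrt{\frac{BY}C}\ge\sum_{a\ne a^*}\sqrt{x_as_a}\ge\sum_{a\ne a^*}\sqrt{x_a\hat s_a}-\eta\ge\sqrt{Bu\hat s_{a^*}}-\eta\ge\sqrt{\frac{Bu\mu(a^*)}C}-2\sqrt B\,\eta .$$
Thus $\sqrt{u\mu(a^*)}-\sqrt Y\le2\sqrt C\eta$. Both square roots are at most one, so $Y\ge u\mu(a^*)-4\sqrt C\eta$. Given the data, the expected reward is therefore
$$x_{a^*}\mu(a^*)+Y\ge\rho\mu(a^*)-4\sqrt C\eta .$$
The sub-optimality is at most $V\mu(a^*)+4\sqrt{2C(m+k)/N}$.

For $C<2$, apply this bound with coverage parameter $2$. The algorithm is the same, and $V=0$ in both cases. ∎

**Lemma A.3.** *Let $M\ge2$ and $\varepsilon+\delta>0$.*

*(a) We have $\sum_{t\ge1}\min\{1,M\psi^t(1)\}\le\frac52\Lambda$.*

*(b) If $\varepsilon\le\ln M$ and $t\le\Lambda/2$, then $\psi^t(1/2)\ge1/(2M)$.*

*Proof.* If $\varepsilon=0$, then $\psi^t(q)=(q-t\delta)_+$. The sum in (a) is at most $1/\delta\le2\Lambda$, and (b) is immediate. If $\varepsilon>\ln M$, the sum is at most $M/(e^\varepsilon-1)\le2\Lambda$.

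In the remaining case, we use
$$\psi^t(q)=\big(e^{-\varepsilon t}(q+c)-c\big)_+ .$$
The number $e^{-\varepsilon\Lambda}=(1/M+c)/(1+c)$ is a convex combination of $1/M$ and $1$. For $t\ge\Lambda$, convexity of $y\mapsto y^{t/\Lambda}$ therefore gives $\psi^t(1)\le M^{-t/\Lambda}$. The sum in (a) is at most
$$\int_0^\infty\min\{1,M^{1-t/\Lambda}\}\,dt=\Lambda\Big(1+\frac1{\ln M}\Big)\le\frac52\Lambda .$$
Part (b) follows from
$$\ln\frac{1/2+c}{1/(2M)+c}=\int_{1/M}^1\frac{dy}{y+2c}\ge\frac12\int_{1/M}^1\frac{dy}{y+c}=\frac{\varepsilon\Lambda}2 .\qquad∎$$

**Proof of Theorem 3.3.** By the Chernoff bound, $n_D(a^*)\ge3n/(4C)$ except with probability at most $e^{-N/(32C)}$. On this event $a^*\in\mathcal E(D')$, because $k\le n/(4C)$.

Condition on such an arm sequence and on the positions of $U$. The set $\mathcal E=\mathcal E(D')$ is now fixed, and it has at most $\min\{m,2C\}\le2M$ elements. The definition of $\hat a'$ gives
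$$\mu(a^*)-\mu(\hat a')\le2\max_{a\in\mathcal E}|y(a)-\mu(a)|+\Delta\Big(\max_{a\in\mathcal E}Z_a-Z_{a^*}\Big).$$

The scores are chosen among at most $2M+1$ empirical means, each averaging at least $N/(2C)$ independent rewards. By Hoeffding's lemma, each mean is sub-Gaussian with variance proxy $C/(2N)$. Hence
$$\mathbb E\max_{a\in\mathcal E}|y(a)-\mu(a)|\le\sqrt{C\ln(4M+2)/N}.$$

Finally, $\mathbb EZ=0$ and $q_t\le\psi^t(1)$ for $t\ge1$. A union bound and Lemma A.3(a) give
$$\mathbb E\max_{a\in\mathcal E}Z_a\le\sum_{t\ge1}\min\{1,2Mq_t\}\le5\Lambda .$$
Adding the three contributions proves the theorem. ∎

### A.2 Lower Bounds

Fix a deletion-proof $(\varepsilon,\delta)$-UL pair, and let $R$ be its risk. All rewards below are Bernoulli. Arms not mentioned in a construction have probability zero under $d$ and mean zero.

**Lemma A.4.** *If $U\subseteq D$ consists of at most $tk$ points of arm $a$, then*
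$$Q(a\mid D)\ge\psi^t\big(Q(a\mid D\setminus U)\big).$$

*Proof.* For $t=1$, Definitions 2.1 and 2.2 give
$$Q(a\mid D\setminus U)\le e^\varepsilon P(a\mid D,U)+\delta\le e^\varepsilon Q(a\mid D)+\delta .$$
In general, split $U$ into $t$ parts of size at most $k$. Apply this inequality to each intermediate dataset, and use that $\psi$ is nondecreasing. ∎

The lemma concerns the learner alone, so it does not require that an arm be allowed repeated requests.

We also use an elementary fact about thinning. Suppose that each point of an i.i.d. sample is removed independently, with a probability that depends on its value. Given their number, the survivors are i.i.d. from the law of a point conditioned on survival.

**Proof of Theorem 3.5.** Assume $V>0$. Choose $j\le m$ with $v_j=V$, so that $2\le j<C$, and let $\theta=(j-1)/B\in(0,1)$. Draw $D$ of size $2N$ with arms uniform on $[j]$ and with all $j$ means equal to $\theta$. Some arm $i\in[j]$ has $\mathbb E\,Q(i\mid D)\le1/j$.

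Obtain $D_i$ by removing all zeros of arm $i$. For exact unlearning $\psi$ is the identity, so Lemma A.4 gives $\mathbb E\,Q(i\mid D_i)\le1/j$. Given its size, $D_i$ is an i.i.d. sample from the instance $I_i$ defined by
$$d(i)=\frac{\theta}{j-1+\theta}=\frac1C,\quad\mu(i)=1;\qquad d(a)=\frac1{C\theta},\quad\mu(a)=\theta\quad(a\in[j]\setminus\{i\}). \tag{8}$$
This instance is admissible, and every arm other than $i$ has gap at least $1-\theta$. Therefore
$$R\ge(1-\theta)\,\mathbb E\big[(1-Q(i\mid D_i))\mathbf 1\{|D_i|\ge N\}\big]\ge(1-\theta)\Big(1-\frac1j\Big)-\Pr[|D_i|<N].$$
The first term equals $v_j$. Each point is removed with probability at most $(1-\theta)/2$, so Hoeffding's inequality bounds the second term by $e^{-N\theta^2}\le e^{-N/C^2}$. ∎

**Proof of Theorem 3.7.** Let $j=\min\{m,\lfloor2C/3\rfloor\}$. Then $j\ge2$ and $j-1\ge M/5$. For $\xi\in(0,1/4]$, define a *base instance* by
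$$d(a)=\frac3{2C},\quad\mu(a)=\frac12\quad(2\le a\le j),\qquad \mu(1)=\frac12+\xi,$$
with the remaining mass on arm 1. Since $d(1)\ge3/(2C)$, it is admissible.

*The incentive term.* Fix an integer $t\ge1$ and set $\xi=\min\{1/16,\,tkC/(48N)\}$. Draw $D$ of size $2N$ from the base instance. For $2\le a\le j$, obtain $D_a$ by removing each zero of arm $a$ independently with probability $8\xi$.

In the thinned instance, arm $a$ has mean $1/(2-8\xi)\ge1/2+2\xi$ and probability at least $\frac3{2C}(1-4\xi)\ge1/C$. So this instance is admissible, and $a$ is best by a margin of at least $\xi$.

The expected number of removed points is $12N\xi/C\le\frac14\min\{N,tk\}$. Let $\mathcal G$ be the event that at most $\min\{N,tk\}$ points are removed. It depends only on $|D_a|$, and Markov's inequality gives $\Pr[\mathcal G]\ge3/4$.

Suppose $R\le\xi/3$. Then $\mathbb E[Q(a\mid D_a)\mid |D_a|=n]\ge2/3$ for every $n\in[N,2N]$, and hence $\mathbb E[Q(a\mid D_a)\mathbf 1_{\mathcal G}]\ge1/2$. The function $\psi^t$ is convex and nondecreasing, and it vanishes at zero. Lemma A.4 and Jensen's inequality give
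$$\mathbb E\,Q(a\mid D)\ge\mathbb E\,\psi^t\big(Q(a\mid D_a)\mathbf 1_{\mathcal G}\big)\ge\psi^t(1/2).$$
Each of these $j-1$ arms has gap $\xi$ in the base instance. Whether or not $R\le\xi/3$, we conclude that
$$R\ge\xi\min\Big\{\frac13,\ \frac M5\,\psi^t(1/2)\Big\}. \tag{9}$$

If $\varepsilon\le\ln M$ and $\Lambda\ge2$, take $t=\lfloor\Lambda/2\rfloor\ge\Lambda/4$ and apply Lemma A.3(b).

Otherwise take $t=1$. Then $\xi=kC/(48N)$, and $\psi(1/2)\ge e^{-\varepsilon}/4$ because $\delta\le1/4$. In this case we also have $\min\{1,Me^{-\varepsilon}\}\ge\Lambda/2$.

In both cases, (9) yields $R=\Omega(\min\{1,kC\Lambda/N\})$.

*The statistical term.* This part is a standard change of measure. Use sample size $N$ and $\xi=\min\{1/4,\sqrt{C\ln j/(50N)}\}$, and suppose $R\le\xi/4$. In the base instance, some arm $a\in\{2,\dots,j\}$ is then selected with probability at most $1/(4(j-1))$.

Raise the mean of this arm to $1/2+2\xi$. The new instance is admissible, so it selects $a$ with probability at least $3/4$. The KL divergence from the new sample law to the base sample law is at most $N\cdot\frac3{2C}\cdot16\xi^2\le0.48\ln j$. By data processing, it is at least
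$$\tfrac34\ln\big(4(j-1)\big)-\ln2\ge\tfrac12\ln j .$$
This contradiction shows that $R>\xi/4=\Omega(\min\{1,\sqrt{C\ln M/N}\})$.

Taking the larger of the two lower bounds completes the proof. ∎

### A.3 Extensions

**Proof of Theorem 3.9.** The argument for Algorithm 1 in Theorem 3.1 applies to any link that is an increasing bijection of $[0,\infty)$. For $F(y)=y$ and $s_i>0$, rescale so that $s=x$. Then
$$\Phi=x_i+\frac{(1-x_i)^2}{Bx_i}=\frac{Cx_i+1/x_i-2}B\ge\frac2{\sqrt C+1}.$$
So (7) holds with $\rho$ replaced by $2/(\sqrt C+1)$. The proof of Theorem 3.2 uses only (7) and scale invariance, and it gives the stated bound.

Finally, $v_j=(C+1-j-C/j)/B\le\frac{\sqrt C-1}{\sqrt C+1}$, with equality at $j=\sqrt C$. ∎

**Proof of Theorem 3.10.** Part (a) was shown in the proof of Theorem 3.1.

For (b), assume $V>0$ and take the instances $I_1,\dots,I_j$ from (8). In each of them, a point equals $(a,1)$ with probability $1/C$ for every $a\in[j]$, and otherwise has reward zero. The retained dataset therefore has the same law in all $j$ instances. By exactness, so does the output.

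Some arm $i\in[j]$ is thus selected with probability at most $1/j$. The sub-optimality on $I_i$ is then at least $(1-\theta)(1-1/j)=V$. Algorithm 1 is unaffected because removing zeros changes no total. ∎
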